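# The sharp order of the uniform Lipschitz constant for asymptotic pseudocontractions in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorems of Wang and Xia on asymptotic pseudocontractions use a Lipschitz constant common to all iterates. We ask how large this constant can be. Let $T$ be an $L$-Lipschitzian asymptotic pseudocontraction of a convex subset of the Euclidean space $\mathbb R^d$, with $L>1$ and constants $1\le k_n\le K$. We prove that the worst case is $K(KL)^{e(d)}$, up to a factor depending only on $d$. Here $e(d)=2\rho(2^{\lfloor\log_2d\rfloor})-1$ and $\rho$ is the Radon–Hurwitz function. The proof rests on an extension of the Hurwitz–Radon theorem from equations to inequalities: the largest number of invertible real $d\times d$ matrices with $U_i^*U_j+U_j^*U_i$ negative semidefinite for all $i\ne j$ is $2\rho(d)$.

**MSC:** 47H09; 47H10; 15A45.

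**Keywords:** asymptotic pseudocontraction, uniformly Lipschitzian mapping, Radon–Hurwitz number, Rankin bound

## 1 Introduction

Wang and Xia [1] study asymptotic pseudocontractions whose iterates share one Lipschitz constant $\Lambda$. Both of their proofs use step sizes smaller than $1/(1+\Lambda)$. How large can $\Lambda$ be, given the Lipschitz constant of the mapping and its pseudocontractivity constants? We answer this question for Euclidean spaces in two stages.

- We solve the Hurwitz–Radon problem with matrix inequalities in place of matrix equations.
- We use the solution to find the exact order of $\Lambda$ in every finite dimension.

Goebel and Kirk [2] introduced asymptotically nonexpansive mappings. They satisfy $\operatorname{Lip}(T^n)\le k_n$ with $k_n\to1$, so for them the question is trivial. Schu [3] kept only a one-sided estimate. A self-mapping $T$ of a convex subset $C$ of a real Hilbert space is an *asymptotic pseudocontraction* if

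$$\langle T^nx-T^ny,x-y\rangle\le k_n\|x-y\|^2\qquad(x,y\in C,\ n\ge1),\tag{1}$$

where $1\le k_n\to1$. The convergence theorems of Schu [3] and Zhou [4] add the hypothesis that $T$ is *uniformly $\Lambda$-Lipschitzian*, that is, $\operatorname{Lip}(T^n)\le\Lambda$ for all $n$. So does the following extension to Banach spaces, where (1) is read through the duality mapping.

**Theorem 1.1** [1] *Suppose that a Banach space is reflexive and smooth and that its normalized duality mapping is weakly sequentially continuous. If $T$ is a uniformly $\Lambda$-Lipschitzian asymptotic pseudocontraction of a bounded closed convex subset, then $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

Let $\Lambda_d(K,L)$ be the supremum of $\sup_n\operatorname{Lip}(T^n)$ over all $L$-Lipschitzian asymptotic pseudocontractions of convex subsets of Euclidean $\mathbb R^d$ with $k_n\le K$. If $d$ is an odd multiple of $2^{4b+c}$ with $0\le c\le3$, put $\rho(d)=8b+2^c$. Set

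$$e(d)=2\max_{k\le d}\rho(k)-1=2\rho(2^{\lfloor\log_2d\rfloor})-1.$$

Theorems 3.2 and 3.3 show that, for $K\ge1$ and $L>1$,

$$K(KL)^{e(d)}\le\Lambda_d(K,L)\le c_d\,K(KL)^{e(d)}.\tag{2}$$

The exponent is $4\log_2d+O(1)$. Its first values are as follows.

| $d$ | 1 | 2–3 | 4–7 | 8–15 | 16–31 | 32–63 | 64–127 | 128–255 |
|---|---|---|---|---|---|---|---|---|
| $e(d)$ | 1 | 3 | 7 | 15 | 17 | 19 | 23 | 31 |

The function $\rho$ comes from the work of Hurwitz [5], Radon [6] and Adams [7]; see also [8].

**Theorem 1.2** [5–8] *The largest number of orthogonal $d\times d$ matrices with $Q_i^*Q_j+Q_j^*Q_i=0$ for $i\ne j$ is $\rho(d)$. This is also the largest dimension of a linear space of real $d\times d$ matrices whose nonzero members are invertible.*

We need to count invertible matrices with $U_i^*U_j+U_j^*U_i\le0$. Rankin's bound for vectors with nonpositive inner products [9] shows that there are at most $2d$ of them. Orthogonal matrices for which these sums all equal the same negative multiple of the identity occur in the study of equi-isoclinic subspaces by Lemmens and Seidel [10] and by Fickus, Gomez-Leos and Iverson [11]. For general solutions of the inequalities, linear combinations can be singular, and Theorem 1.2 does not apply. Theorem 3.1 gives the exact number $2\rho(d)$, which is smaller than Rankin's bound unless $d=1,2,4,8$. We have found neither this theorem nor (2) in the literature.

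## 2 Preliminaries

All vector spaces are real and finite-dimensional. We write $A^*$ for the adjoint and $P_Z$ for the orthogonal projection onto $Z$. A quotient $W/Z$ of a Euclidean space is identified with $Z^\perp$.

**Definition 2.1** *Let $W$ be Euclidean. Linear maps $A,B:V\to W$ are **obtuse** if $\langle Av,Bv\rangle\le0$ for all $v$, and **perpendicular** if equality always holds. An **obtuse family** is a family of pairwise obtuse isomorphisms. An operator obtuse to the identity $I$ is **dissipative**.*

**Definition 2.2** *An **odd $r$-map** into a linear space $\mathcal B$ of maps $V\to W$ is an odd continuous map $\Phi:\mathbb R^r\to\mathcal B$ such that $\Phi(x)$ is invertible for $x\ne0$.*

Restriction of an odd $r$-map gives one for each smaller $r$. If the values of an odd $r_1$-map $\Phi$ are perpendicular to those of an odd $r_2$-map $\Psi$, then $(x,y)\mapsto\Phi(x)+\Psi(y)$ is an odd $(r_1+r_2)$-map.

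Put $\delta(r)=2^f$, where $f$ is the number of integers $0<s<r$ with $s\equiv0,1,2,4\pmod8$. Then $\delta(r)$ divides $d$ if and only if $r\le\rho(d)$.

**Lemma 2.1** *If there is an odd $r$-map between spaces of dimension $d$, then $\delta(r)$ divides $d$.*

*Proof.* Let $\xi$ be the tautological line bundle over $\mathbb{RP}^{r-1}$. The map $[x,v]\mapsto([x],\Phi(x)v)$ trivializes the sum of $d$ copies of $\xi$. By Adams [7, Theorem 7.4], the class $\xi-1$ has order $\delta(r)$ in $\widetilde{KO}(\mathbb{RP}^{r-1})$. ∎

**Lemma 2.2** *Let $A,B:V\to W$ be obtuse.*

1. *The vectors $v$ with $\langle Av,Bv\rangle=0$ form a subspace, and they satisfy $\langle Av,Bw\rangle+\langle Aw,Bv\rangle=0$ for all $w$. In particular, $B(\ker A)\perp\operatorname{ran}A$.*
2. *$\ker(A-B)=\ker A\cap\ker B$.*
3. *Suppose that $A$ and $B$ map a subspace $Z$ into a subspace $Z'$, and $P_{Z'}(A-B)V\subset(A-B)Z$. Then the induced maps $V/Z\to W/Z'$ are obtuse. In particular, if all members of an obtuse family map $Z$ onto $Z'$, their restrictions and their quotients form obtuse families.*
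4. *If $A$ is a dissipative operator, then $\operatorname{ran}A=(\ker A)^\perp$, the projection $P_{\ker A}$ is a polynomial in $A$, and $B(\ker A)\subset\ker A$.*

*Proof.* Part 1 holds because the quadratic form $\langle Av,Bv\rangle$ is semidefinite. Part 2 follows from $\|Av-Bv\|^2\ge\|Av\|^2+\|Bv\|^2$.

For part 3, each coset of $Z$ contains a vector $v$ with $P_{Z'}Av=P_{Z'}Bv=:c$. The components of $Av$ and $Bv$ in $Z'^\perp$ have inner product $\langle Av,Bv\rangle-\|c\|^2\le0$. For an obtuse family, $(A-B)Z=Z'$ by part 2.

For part 4, apply part 1 to the pairs $A,I$ and $A,B$, and note that $A$ is invertible on its range. ∎

**Lemma 2.3** *Let $U_1,\dots,U_n$, $n\ge2$, be an obtuse family in a linear space $\mathcal B$ of maps $V\to W$. There are convex cones $\mathcal C_S\subset\mathcal B$, indexed by the nonempty proper subsets $S$ of $\{1,\dots,n\}$ and increasing with $S$, such that $U_i\in\mathcal C_S$ for $i\in S$ and*

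$$\mathcal C_S=\{Y\in\mathcal B:\ Y\text{ is obtuse to every member of }\mathcal C_{S^c}\}.\tag{3}$$

*If all relative interior points of all these cones are invertible, there is an odd $(n-1)$-map into $\mathcal B$.*

*Proof.* Consider increasing systems of subsets $\mathcal C_S\subset\mathcal B$ such that $\mathcal C_S\supset\{U_i:i\in S\}$ and the members of $\mathcal C_S$ are obtuse to those of $\mathcal C_{S^c}$. By Zorn's lemma there is a maximal system. If $Y\in\mathcal B$ is obtuse to $\mathcal C_{S^c}$, then adjoining $Y$ to every $\mathcal C_{S'}$ with $S'\supset S$ gives another such system. This proves (3), which shows that the sets are convex cones.

Choose $Y_S$ in the relative interior of $\mathcal C_S$, and let $Y_\emptyset=0$. On the hyperplane $\sum c_i=0$ of $\mathbb R^n$, define the continuous map

$$\Psi(c)=\int_0^\infty Y_{\{i:\,c_i>t\}}\,dt .$$

Let $c\ne0$ and $S=\{i:c_i>0\}$. Then $\Psi(c)$ lies in the relative interior of $\mathcal C_S$, and $\Psi(-c)\in\mathcal C_{S^c}$. By Lemma 2.2(2), $\Psi(c)-\Psi(-c)$ is invertible. It is odd in $c$. ∎

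With these cones we associate the subspaces

$$N_S=\{v:\ \langle Yv,av\rangle=0\text{ for all }Y\in\mathcal C_S,\ a\in\mathcal C_{S^c}\}.$$

A linear functional that is nonpositive on a cone and vanishes at a relative interior point vanishes on the cone. Hence, for $Y$ in the relative interior of $\mathcal C_S$,

$$N_S=\{v:\ \langle Yv,av\rangle=0\text{ for all }a\in\mathcal C_{S^c}\}\supset\ker Y.\tag{4}$$

**Lemma 2.4** *Let $\gamma_1,\dots,\gamma_n$ be an obtuse family of self-adjoint operators on a Euclidean space $H$. Let $\mathcal B$ consist of the self-adjoint linear combinations of products of an odd number of the $\gamma_i$. Then there is an odd $\lceil n/2\rceil$-map into $\mathcal B$.*

*Proof.* We use induction on $n+\dim H$. The case $n=1$ is trivial. Let $\mathcal E$ be the algebra spanned by $I$ and the products of even length, so that $\mathcal E^*=\mathcal E$.

*Case 1: for some nonempty proper $S$, each $\gamma_i$ with $i\in S$ anticommutes with each $\gamma_j$ with $j\notin S$.* Apply the induction hypothesis to the two subfamilies. The values of the two resulting maps are self-adjoint and anticommute, so they are perpendicular. Add the maps.

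*Case 2: an orthogonal projection $p\in\mathcal E$ with $p\ne0,I$ commutes with every $\gamma_i$.* Then $\mathcal B=p\mathcal B\oplus(I-p)\mathcal B$. Apply the induction hypothesis on $pH$ and on $(I-p)H$, and take the direct sum.

*Case 3: neither of these holds.* Take the cones of Lemma 2.3 in $\mathcal B$. Since $n-1\ge\lceil n/2\rceil$, it suffices to show that their relative interior points are invertible. Suppose that such a point $Y_0\in\mathcal C_S$ is singular.

Call an orthogonal projection $p\in\mathcal E$ *good* if it commutes with $\mathcal C_{S^c}$ and $pH\subset N_S$. The projection onto $\ker Y_0$ is a polynomial in $Y_0^2$, and it is good by Lemma 2.2(1) and (4). Choose a good $p$ of largest rank, and let $Y\in\mathcal C_S$. For $a\in\mathcal C_{S^c}$, Lemma 2.2(1) gives $aYp=-Yap=-Ypa$. Thus $YpH$ is invariant under $\mathcal C_{S^c}$.

For $Z\in\mathcal C_S$, the operator $Z'=-pYZYp$ lies in $\mathcal B$ and satisfies

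$$\langle Z'v,av\rangle=\langle ZYpv,aYpv\rangle\le0\qquad(v\in H,\ a\in\mathcal C_{S^c}).$$

By (3), $Z'\in\mathcal C_S$. The left side therefore vanishes for $v\in pH$, and so $YpH\subset N_S$.

The projection onto $pH+YpH$ is a polynomial in $p+YpY\in\mathcal E$, so it is good. Maximality gives $YpH\subset pH$. Hence $p$ commutes with every $\gamma_i$, and $p=I$ because Case 2 is excluded. But then $N_S=H$, which is Case 1. ∎

**Lemma 2.5** *Let $a_1,\dots,a_n$ be operators on a space $N\neq0$ that form an obtuse family for some inner product. Suppose that their transposes $a_j'$ form an obtuse family for some inner product on the dual space $N'$. Then there is an odd $\lceil n/2\rceil$-map into the span of the operators*

$$a_{j_1}a_{j_2}\cdots a_{j_s}+a_{j_s}\cdots a_{j_2}a_{j_1}.\tag{5}$$

*Proof.* Let $\mathcal A_0$ be the algebra generated by the operators $a_j\oplus a_j'$ on $N\oplus N'$. It contains $I$, since the generators are invertible. The map $\tau(x\oplus y)=y'\oplus x'$ fixes the generators, reverses products and satisfies $\tau^2=\mathrm{id}$. So it acts on $\mathcal A_0$ and on $\mathcal A=\mathcal A_0/\operatorname{rad}\mathcal A_0$.

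The $\tau$-fixed elements of $\mathcal A$ lift linearly to $\tau$-fixed elements of $\mathcal A_0$, whose restrictions to $N$ lie in the span of (5). Lifts of invertible elements are invertible. It is thus enough to find an odd $\lceil n/2\rceil$-map into the $\tau$-fixed part of $\mathcal A$. We denote the generators of $\mathcal A$ again by $a_j$.

Each simple $\mathcal A$-module is a composition factor of the faithful $\mathcal A_0$-module $N\oplus N'$. By Lemma 2.2(3), it has an inner product for which the $a_j$ are obtuse. Average this inner product over the unit sphere of the commuting division algebra, which is $\mathbb R$, $\mathbb C$ or $\mathbb H$. The $a_j$ remain obtuse. Let $H$ be the orthogonal sum of the simple modules, one of each type. By Wedderburn's theorem, $\mathcal A$ acts faithfully on $H$ as a sum of full matrix algebras over these division algebras. It is closed under adjoints, and it is spanned by its compact group $O$ of orthogonal elements.

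Put $x^\sharp=\tau(\tau(x)^*)$ and, with Haar measure on $O$,

$$h_0=\int_O\tau(u)\tau(u)^*\,du .$$

This element of $\mathcal A$ is positive definite. For $g\in\tau(O)$ we have $gh_0g^*=h_0$ and $g^\sharp=g^{-1}$. By linearity, $x^\sharp h_0=h_0x^*$ for all $x\in\mathcal A$. Consequently,

$$\tau(h_0)=\int_Ou^\sharp u\,du=h_0z,\qquad z=\int_Ou^*h_0^{-1}u\,du,$$

and $z$ is central and positive definite. Therefore $h=h_0+\tau(h_0)$ is positive definite, and

$$\tau(h)=h,\qquad x^\sharp h=hx^*,\qquad\tau(ha_j^*)=a_j^\sharp h=ha_j^*.\tag{6}$$

For $i\ne j$, write $a_i^*a_j+a_j^*a_i=-y^2$ with $y=y^*\in\mathcal A$. Apply $\tau$ and multiply on the right by $h$. Since $\tau(y)^\sharp=\tau(y)$, we obtain

$$a_jha_i^*+a_iha_j^*=-\tau(y)h\,\tau(y)^*\le0.$$

It follows that the self-adjoint operators $\gamma(a_j)$ on $H\oplus H$, where

$$\gamma(x)=\begin{pmatrix}0&xh^{1/2}\\ h^{1/2}x^*&0\end{pmatrix},$$

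form an obtuse family. Apply Lemma 2.4 to them. Each value of the resulting map is $\gamma(x)$, where $x$ is a linear combination of elements

$$a_{j_1}(ha_{j_2}^*)a_{j_3}\cdots(ha_{j_{s-1}}^*)a_{j_s}+a_{j_s}(ha_{j_{s-1}}^*)\cdots a_{j_3}(ha_{j_2}^*)a_{j_1}$$

with $s$ odd. By (6), $\tau(x)=x$. Moreover, $x$ depends linearly on $\gamma(x)$ and is invertible when $\gamma(x)$ is. ∎

The last lemma concerns limits of possibly unbounded sequences of matrices. We use the standard device of taking limits of their graphs. Fix a free ultrafilter on $\mathbb N$. Limits are taken along it, statements about sequences need only hold on a member of it, and the sequence index is suppressed.

**Definition 2.3** *A sequence $A$ of operators on $\mathbb R^d$ is **admissible** if $\langle Ax,x\rangle\le\varepsilon\|x\|^2$ for all $x$, where $\varepsilon\to0$. Two admissible sequences $A,B$ are **compatible** if $\langle Ax,Bx\rangle\le\varepsilon(\|Ax\|^2+\|Bx\|^2)$ for all $x$, where $\varepsilon\to0$.*

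For admissible $A$, let $G(A)$ be the set of limits of bounded sequences $(x,Ax)$. Passing to the limit in orthonormal bases of the graphs shows that $G(A)$ is a subspace of dimension $d$. Let $D(A)$ be its projection onto the first coordinate.

Since $\langle x,y\rangle\le0$ on $G(A)$, the space $\{y:(0,y)\in G(A)\}$ is orthogonal to $D(A)$. By dimension, it equals $D(A)^\perp$. Hence

$$G(A)=\{(x,A^\circ x+z):x\in D(A),\ z\in D(A)^\perp\}$$

for a dissipative operator $A^\circ$ on $D(A)$. Put $N(A)=\ker A^\circ$ and $X(A)=\operatorname{ran}A^\circ$. We have the orthogonal decomposition

$$\mathbb R^d=N(A)\oplus X(A)\oplus D(A)^\perp.\tag{7}$$

**Lemma 2.6** *Let $A,B$ be compatible. Then $D(A)\cap D(B)$ is invariant under $A^\circ$ and $B^\circ$, and these operators are obtuse on it. The three projections of (7) for $A$ commute with those for $B$.*

*Proof.* Let $\Gamma$ be the $d$-dimensional space of limits of bounded sequences $(x,Ax,Bx)$. Its coordinate maps $\pi_0,\pi_1,\pi_2$ are pairwise obtuse. Put $R=\pi_0\Gamma\subset D(A)\cap D(B)$ and $Z=\ker\pi_0$. Then $\pi_1Z\subset D(A)^\perp$ and $\pi_2Z\subset D(B)^\perp$. By Lemma 2.2(2), $\pi_1-\pi_2$ is injective on $Z$. Counting dimensions, we get

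$$(\pi_1-\pi_2)Z=R^\perp=D(A)^\perp+D(B)^\perp.\tag{8}$$

In particular, $R=D(A)\cap D(B)$.

Let $w\in D(B)\cap R^\perp$, and write $w=\pi_1z-\pi_2z$ with $z\in Z$. Since $w\perp\pi_2z$, we have $\|\pi_2z\|^2=\langle\pi_1z,\pi_2z\rangle\le0$. Thus $z=(0,w,0)$ and $w\in D(A)^\perp$. This proves that $P_{D(A)}$ and $P_{D(B)}$ commute. Lemma 2.2(1) also gives $w\perp\pi_2\Gamma$. As $B^\circ\pi_0=P_{D(B)}\pi_2$, it follows that $B^\circ R\subset R$. By symmetry, $A^\circ R\subset R$.

On $R$, the operators $A^\circ,B^\circ$ are the maps $\Gamma/Z\to\mathbb R^d/R^\perp$ induced by $\pi_1,\pi_2$. They are obtuse by (8) and Lemma 2.2(3).

By Lemma 2.2(4), $P_{N(B)}=q(B^\circ)P_{D(B)}$ for a polynomial $q$. Hence $P_{N(B)}$ preserves $D(A)$, and so commutes with $P_{D(A)}$. Likewise, $P_{N(A)}$ commutes with $P_{D(B)}$. Finally, $N(A)\cap D(B)=\ker(A^\circ|_R)$ is invariant under $B^\circ$, again by Lemma 2.2(4). So $P_{N(B)}$ also preserves $N(A)$. ∎

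## 3 Main results

**Theorem 3.1** (Hurwitz–Radon inequalities) *There exist invertible real $d\times d$ matrices $U_1,\dots,U_n$ with $U_i^*U_j+U_j^*U_i$ negative semidefinite for all $i\ne j$ if and only if $n\le2\rho(d)$.*

*Proof.* The $2\rho(d)$ matrices $\pm Q_i$ from Theorem 1.2 form an obtuse family. Conversely, let $U_1,\dots,U_n:V\to W$ be an obtuse family with $n\ge2$ and $\dim V=d$, and put $r=\lceil n/2\rceil$. We prove by induction on $d$ that $\delta(r)$ divides $d$. The case $d=0$ is trivial.

Take the cones of Lemma 2.3 in the space of all linear maps $V\to W$. If every $N_S$ is zero, the claim follows from (4) and Lemmas 2.3 and 2.1. Otherwise, fix $S$ with $N=N_S\ne0$. From now on, $i$ ranges over $S$ and $j$ over $S^c$. There are four steps.

**Step 1.** *The space $W_1=U_iN$ does not depend on $i$, and $W_0=U_jN$ does not depend on $j$.*

Fix an invertible relative interior point $Y$ of $\mathcal C_S$. One exists because invertibility is an open condition. Given $i$, choose $t>0$ for which the parallel sum (compare [12])

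$$P=(Y^{-1}+tU_i^{-1})^{-1}$$

exists. For $v\in V$, put $x=Y^{-1}Pv$ and $y=U_i^{-1}Pv$. Then $v=x+ty$, and

$$\langle Pv,av\rangle=\langle Yx,ax\rangle+t\langle U_iy,ay\rangle\le0\qquad(a\in\mathcal C_{S^c}).$$

By (3), $P\in\mathcal C_S$. If $v\in N$, both terms on the right must therefore vanish. Then $x\in N$ by (4), and hence $y\in N$. Thus $PN\subset YN\cap U_iN$. Comparing dimensions gives $U_iN=YN$. The same argument applies to $S^c$.

**Step 2.** *The two subfamilies give commuting odd maps on $N$.*

Fix $i_0\in S$ and $j_0\in S^c$, and put

$$b_i=U_{i_0}^{-1}U_i,\qquad a_j=U_{j_0}^{-1}U_j,\qquad\beta(v,w)=\langle U_{i_0}v,U_{j_0}w\rangle .$$

The form $\beta$ is nondegenerate on $V$. By Step 1, the operators $a_j$ and $b_i$ preserve $N$. For $v\in N$ and $w\in V$, Lemma 2.2(1) gives $\beta(b_iv,a_jw)=-\beta(b_iw,a_jv)$. Taking $i=i_0$, $j=j_0$, or both, we find

$$\beta(v,w)=-\beta(w,v),\qquad\beta(a_jv,w)=\beta(v,a_jw),\qquad\beta(b_iv,w)=\beta(v,b_iw).\tag{9}$$

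It follows that $\beta(a_jb_iv,w)=\beta(b_iv,a_jw)=\beta(a_jv,b_iw)=\beta(b_ia_jv,w)$. So $a_j$ and $b_i$ commute on $N$.

The family $(a_j)$ is obtuse for the inner product $\langle U_{j_0}\cdot,U_{j_0}\cdot\rangle$, and so is its restriction to $N$. By (9), the surjection $V\to N'$, $w\mapsto\beta(\cdot,w)|_N$, intertwines $a_j$ with $(a_j|_N)'$. These transposes therefore form an obtuse family for the quotient inner product, by Lemma 2.2(3). The same reasoning applies to $(b_i)$.

Lemma 2.5 now gives an odd $\lceil|S^c|/2\rceil$-map $F$ built from the $a_j|_N$, and an odd $\lceil|S|/2\rceil$-map $G$ built from the $b_i|_N$. Each $F(x)$ commutes with each $G(y)$. By (5) and (9), all these operators are self-adjoint for the alternating form $\beta|_N$.

**Step 3.** *Let $R$ be the radical of $\beta|_N$. Then $\delta(r)$ divides $\dim N+\dim R$.*

The operators $F=F(x)$ and $G=G(y)$ preserve $R$. On $N/R$, choose an inner product and write $\beta(v,w)=\langle v,\Omega w\rangle$ with $\Omega$ invertible. Since $FG$ is self-adjoint for an alternating form,

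$$\langle Fv,\Omega Gv\rangle=\beta(v,FGv)=0.$$

Thus $F(x)+\Omega G(y)$ is invertible for $(x,y)\ne0$. As $\lceil|S^c|/2\rceil+\lceil|S|/2\rceil\ge r$, Lemma 2.1 shows that $\delta(r)$ divides $\dim N-\dim R$.

Next, restrict $F$ and $G$ to $R$ and choose an inner product there. On $R\oplus R$, the maps

$$(u,w)\mapsto(Fu,F^*w),\qquad(u,w)\mapsto(-G^*w,Gu)$$

are perpendicular, because $FG=GF$. Applying Lemma 2.1 to their sum shows that $\delta(r)$ divides $2\dim R$. Together, the two divisibilities prove the step.

**Step 4.** *There is an obtuse family of $n$ maps in dimension $d-\dim N-\dim R$.*

Let $M=\{w\in V:\beta(N,w)=0\}$. Then $\dim M=d-\dim N$ and $M\cap N=R$. By (9), $M$ is invariant under all $a_j$ and $b_i$, and

$$U_iM=W_0^\perp,\qquad U_jM=W_1^\perp .$$

Put $R_1=W_1\cap W_0^\perp$. Then $U_iR=R_1$ and $U_j(M+N)=R_1^\perp$. Define $X$ by the orthogonal decomposition $W=W_0\oplus R_1\oplus X$.

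For every $k$, the map $P_XU_k$ induces an isomorphism $M/R\to X$. For $k\in S$, it is the quotient map $M/R\to W_0^\perp/R_1$. For $k\in S^c$, it is the quotient map $M/R\cong(M+N)/N\to R_1^\perp/W_0$. By Lemma 2.2(3), each of these two subfamilies is obtuse. For $v\in M$, we have $U_iv\in R_1\oplus X$ and $U_jv\in W_0\oplus X$, so

$$\langle P_XU_iv,P_XU_jv\rangle=\langle U_iv,U_jv\rangle\le0 .$$

Hence the whole family is obtuse.

By induction, $\delta(r)$ divides $d-\dim N-\dim R$. By Step 3, it divides $d$. Therefore $\lceil n/2\rceil\le\rho(d)$. ∎

**Remark 3.1** *If all the matrices $U_i^*U_j+U_j^*U_i$, $i\neq j$, are negative definite, then $\sum c_iU_i$ is invertible whenever $\sum c_i=0$ and $c\ne0$. In that case Theorem 1.2 already gives $n\le\rho(d)+1$. The new content of Theorem 3.1 is the semidefinite case.*

**Theorem 3.2** *For every $d$ there is a constant $c_d$ with the following property. Let $C$ be a nonempty convex subset of Euclidean $\mathbb R^d$, let $K,L\ge1$, and let $T:C\to C$ be $L$-Lipschitzian and satisfy (1) with $k_n\le K$ for all $n$. Then*

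$$\operatorname{Lip}(T^n)\le c_d\,K(KL)^{e(d)}\qquad(n\ge1).$$

*Proof.* There are three steps.

**Step 1.** *Reduction to matrices.*

Since $e(d)$ is nondecreasing, we may pass to the affine hull of $C$ and assume that $C$ has interior points. By Rademacher's theorem, all iterates are differentiable at almost every interior point $x$. At such a point, put $U_n=DT^n(x)$. Apply the hypotheses to the points $T^i(x+sv)$ and $T^ix$, and let $s\to0$. This gives

$$U_0=I,\qquad\|U_{i+1}v\|\le L\|U_iv\|,\qquad\langle U_jv,U_iv\rangle\le K\|U_iv\|^2\quad(i<j).\tag{10}$$

As $C$ is convex, $\operatorname{Lip}(T^m)$ is the essential supremum of $\|DT^m\|$. So it suffices to show that (10) implies $\|U_m\|\le c_dK(KL)^e$, where $e=e(d)$.

Suppose that there is no such constant. Then there is a sequence of systems (10), in which $K$, $L$ and $m$ may vary, such that

$$\|U_m\|=\theta K(\theta KL)^e,\qquad1<\theta\to\infty .$$

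**Step 2.** *There are pairwise compatible admissible sequences $A_0,\dots,A_e$ with $X(A_0)\cap\dots\cap X(A_e)\ne0$.*

We choose times $m=t_0>t_1>\dots>t_e>0$ and scales $\lambda_0=\|U_m\|,\lambda_1,\dots,\lambda_e$ such that

$$\frac{\lambda_k}{\theta KL}\le\lambda_{k+1}\le\frac{\lambda_k}{\theta K},\tag{11}$$

and we put $A_k=U_{t_k}/\lambda_k$. Any such choice has $\lambda_k\ge\theta K(\theta KL)^{e-k}$. By (10),

$$\langle A_kv,v\rangle\le\theta^{-1}\|v\|^2,\qquad\langle A_lv,A_kv\rangle\le\theta^{-1}\|A_kv\|^2\quad(l<k).$$

So the sequences are admissible and compatible. It remains to make the choice so that $X_k=X(A_0)\cap\dots\cap X(A_k)$ is nonzero. This holds for $k=0$, since $\|A_0\|=1$.

Suppose that $k<e$ and $X_k\ne0$. Define

$$\sigma_i=\min\{\|U_iy\|:\ \|y\|=1,\ \|P_{X_k}y\|\ge\tfrac12\}.$$

Then $\sigma_0=1$ and $\sigma_{i+1}\le L\sigma_i$. The ratio $\sigma_{t_k}/\lambda_k$ does not tend to zero. Otherwise the minimizers would converge to a vector of $N(A_k)$, which is orthogonal to $X_k$. Hence $\mu=\lambda_k/(\theta K)$ satisfies $L<\mu<\sigma_{t_k}$.

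Let $t_{k+1}+1$ be the first index $i$ with $\sigma_i>\mu$, and put $\lambda_{k+1}=\sigma_{t_{k+1}}$. Then $1<\mu/L<\lambda_{k+1}\le\mu$. So (11) holds and $0<t_{k+1}<t_k$.

By Lemma 2.6, $X_k$ is the sum of its intersections with $N(A_{k+1})$, $X(A_{k+1})$ and $D(A_{k+1})^\perp$. A unit vector in the first intersection would be a limit of unit vectors $y$ with $\|P_{X_k}y\|\to1$ and $A_{k+1}y\to0$. This is impossible, since $\|A_{k+1}y\|\ge1$ for such $y$ by the definition of $\lambda_{k+1}$.

On the other hand, the minimizers defining $\sigma_{t_{k+1}}$ satisfy $\|A_{k+1}y\|=1$. They converge to a vector of $D(A_{k+1})$ that is not orthogonal to $X_k$. So $X_k$ is not contained in $D(A_{k+1})^\perp$. Therefore the middle intersection $X_{k+1}$ is nonzero.

**Step 3.** *There is an obtuse family of $e+2$ operators in some dimension between $1$ and $d$.*

Let $D=\bigcap_kD(A_k)$. By Lemma 2.6, $D$ is invariant under each $A_k^\circ$. The restrictions $B_k=A_k^\circ|_D$ are dissipative and pairwise obtuse. By Lemma 2.2(4), $Z=\sum_k\ker B_k$ is invariant under all of them. The nonzero space $X_e\subset D$ is orthogonal to $Z$, so $D/Z\ne0$. Since $D=\ker B_k\oplus\operatorname{ran}B_k$, each $B_k$ induces an isomorphism of $D/Z$.

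We check the hypothesis of Lemma 2.2(3) for each pair among $I,B_0,\dots,B_e$. The operator $I-B_k$ is injective, so it maps $Z$ onto $Z$. For $k\ne l$, the operator $B_k-B_l$ has kernel $Z_0=\ker B_k\cap\ker B_l\subset Z$, and its range is orthogonal to $Z_0$. It therefore maps $Z$ onto $Z\cap Z_0^\perp$, and this space contains $P_Z(B_k-B_l)D$.

Thus $I,B_0,\dots,B_e$ induce an obtuse family on $D/Z$. Theorem 3.1 gives

$$e+2\le2\rho(\dim D/Z)\le e+1,$$

a contradiction. ∎

**Theorem 3.3** *Let $K\ge1$, $L>1$ and $M<K(KL)^{e(d)}$. There is an $L$-Lipschitzian asymptotic pseudocontraction $T$ of the closed unit ball of Euclidean $\mathbb R^d$, with $1\le k_n\le K$, such that $\operatorname{Lip}(T^m)>M$ for some $m$.*

*Proof.* Write $e=e(d)$. There are three steps.

**Step 1.** *The derivatives along one orbit.*

Let $P$ be the orthogonal projection onto a subspace of dimension $2^{\lfloor\log_2d\rfloor}$. On that subspace, list the operators $\pm Q_i$ of Theorem 1.2 as $R_0,\dots,R_e$. Choose an integer $q\ge1$ with $K^{1/q}\le L$.

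Write down $e+1$ blocks, each consisting of $q$ copies of $K^{1/q}P$. After the $i$th block, for $1\le i\le e$, insert $LR_iR_{i-1}^{-1}P$. Multiply each of these $m=(e+1)q+e$ operators by a number $\eta\in(0,1)$, and call the results $B_1,\dots,B_m$. Then $\|B_j\|\le\eta L$. For $\eta$ close to $1$,

$$\|B_m\cdots B_1\|=\eta^mK^{e+1}L^e>M.\tag{12}$$

A product $B=B_{j+n-1}\cdots B_j$ is either $sP$ with $0<s\le\eta K$, or a positive multiple of some $R_lR_i^{-1}P$ with $l\ne i$. The latter operator is dissipative. In both cases,

$$\langle Bv,v\rangle\le\eta K\|v\|^2.\tag{13}$$

**Step 2.** *The mapping.*

Choose $\varepsilon>0$ with $(1+\varepsilon)\eta\le1$ and $((1+\varepsilon)^m-1)L^m\le(1-\eta)K$. Put $t_j=\frac12(8L^m)^{1-j}$ for $1\le j\le m+1$, and $t_{m+2}=t_{m+1}$. Fix a unit vector $u$ and let $p_j=t_ju$. The unit ball is the union of $\Sigma_{m+1}=\{\|x\|\le2t_{m+1}\}$ and the sets

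$$\Sigma_j=\{t_j/2\le\|x\|\le2t_j\},\qquad\Gamma_j=\{2t_{j+1}\le\|x\|\le t_j/2\}\qquad(1\le j\le m).$$

Let $T=p_{m+1}$ on $\Sigma_{m+1}$. On $\Gamma_j$, let $Tx=s_j(\|x\|)u$, where $s_j$ is affine with $s_j(2t_{j+1})=t_{j+2}$ and $s_j(t_j/2)=t_{j+1}$. On $\Sigma_j$ with $j\le m$, let

$$Tx=p_{j+1}+\varphi_j(\|x-p_j\|)B_j(x-p_j),\qquad\varphi_j(s)=\min\Big\{1,\ \varepsilon\log^+\frac{t_{j+1}}{2Ls}\Big\},$$

with $\varphi_j(0)=1$. The definitions agree on the common boundaries, and $T\Sigma_j\subset\Sigma_{j+1}$ for $j\le m$. We have $Tp_j=p_{j+1}$ and $DT(p_j)=B_j$. By (12), $\operatorname{Lip}(T^m)>M$.

**Step 3.** *$T$ is $L$-Lipschitzian, and (1) holds with $k_n=K$ for $n\le m$ and $k_n=1$ for $n>m$.*

For $0<s\le t$, we have $s|\varphi_j(t)-\varphi_j(s)|\le\varepsilon s\log(t/s)\le\varepsilon(t-s)$. Hence, for $x,y\in\Sigma_j$ with $j\le m$,

$$Tx-Ty=\alpha B_j(x-y)+z,\qquad0\le\alpha\le1,\quad\|z\|\le\varepsilon\|B_j\|\,\|x-y\|.$$

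So $T$ is $L$-Lipschitzian on $\Sigma_j$. If $j+n\le m+1$, iteration gives

$$T^nx-T^ny=\alpha' B_{j+n-1}\cdots B_j(x-y)+z',$$

with $0\le\alpha'\le1$ and $\|z'\|\le((1+\varepsilon)^m-1)L^m\|x-y\|$. By (13), inequality (1) holds for these $x,y$. If $j+n>m+1$, then $T^n$ is constant on $\Sigma_j$. In particular, every iterate is $L^m$-Lipschitzian on every $\Sigma_j$.

We show by induction on $n\geq 0$ that $T^n$ is nonexpansive on every $\Gamma_j$. The mapping $T$ is constant on $\Gamma_m$. For $j<m$, it sends $\Gamma_j$ into the segment $[p_{j+2},p_{j+1}]$, with Lipschitz constant at most $4t_{j+1}/t_j\le L^{-m}$. This segment consists of three subsegments lying in $\Sigma_{j+2}$, $\Gamma_{j+1}$ and $\Sigma_{j+1}$. So $T^{n-1}$ is $L^m$-Lipschitzian on it, which completes the induction.

Both required estimates now hold on each $\Sigma_j$ and each $\Gamma_j$. Any segment in the ball splits into finitely many subsegments, each contained in one of these sets. Divide (1) by the length of each subsegment and add the results to obtain (1) for the endpoints. The Lipschitz estimates add directly. ∎

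**Remark 3.2** *Theorems 3.2 and 3.3 prove (2). For a mapping as in Theorem 3.2, the step size condition $\alpha<1/(1+\Lambda)$ used in [1, 4] is therefore met when $\alpha<1/(1+c_dK(KL)^{e(d)})$. No smaller exponent guarantees this condition for all such mappings. The constant $c_d$ comes from a compactness argument, and we do not estimate it.*

**Remark 3.3** *An argument that follows only one pair of orbits cannot give an exponent below $2d-1$. Indeed, let $w_0,\dots,w_{2d-1}$ be the signed coordinate vectors. The vectors $u_j=L^jw_j$ satisfy $\|u_{j+1}\|\le L\|u_j\|$ and $\langle u_j,u_i\rangle\le0$ for $i\ne j$, so they obey the inequalities imposed on $T^jx-T^jy$. Convexity of the domain allows us to replace these vectors by matrices, and Theorem 3.1 then lowers the exponent from linear to logarithmic in $d$.*
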